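# Learning and Communications Co-Design over Reliable Channels: The Polynomial-Time Optimality Gap Is Nearly Linear in the Feature Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multi-source remote inference system of Shisher, Ji, Hou, and Sun. In this system, $M$ sources share $N$ reliable channels, and a feature of length $l\le B\le N$ occupies $l$ channels for one time slot. The inference error of each source is an arbitrary function of the Age of Information (AoI) and the feature length, with values in $[0,1]$, that stops changing once the AoI reaches $\bar\delta$. We construct in polynomial time a cyclic schedule whose time-averaged error, summed over all sources, is within $O(B\log^5(2MB\bar\delta))$ of the optimum. The guarantee holds for all numbers of sources and channels, and needs no indexability, attractor, or mixing condition. Its dependence on $B$ is nearly optimal: for every fixed $\epsilon\in(0,1)$, it is NP-hard to distinguish optimal error $0$ from optimal error above $B^{1-\epsilon}$, even when $M$ and $\bar\delta$ are polynomial in $B$. The main ingredient is a theorem that realizes any mixture of exact channel allocations by a sequence whose cumulative deviation is linear in $B$ up to logarithmic factors.

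## I. Introduction

Networked robots, vehicles, and monitoring devices often rely on a predictor that runs far from their sensors. The predictor's accuracy depends on how old its input is, as measured by the *age of information* (AoI) [2], and on how many consecutive samples the input contains, which is called the *feature length*. When sources share a link, a longer feature for one source delays the features of others.

Shisher, Ji, Hou, and Sun [1] formulated this trade-off as a learning and communications co-design problem and solved it for one source. For multiple sources they proposed the Net Gain Maximization policy and compared it numerically with a Lagrangian lower bound. This leaves open how close to optimal an efficiently computable co-design can be, and what limits it. In the worst case, and up to lower-order factors, the limit turns out to be set by the largest feature length.

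Our results concern the model of [1], with reliable channels and errors in $[0,1]$ that are constant from AoI $\bar\delta$ onward. The contributions are as follows.

- We show that every mixture of ways to fill $N$ channels with features of length at most $B$ can be followed for $T$ slots with cumulative $\ell_1$ deviation $O(B\log^4(2B)\log(2BT))$, whatever the value of $N$ (Theorem 1).
- We construct a cyclic schedule with total optimality gap $O(B\log^5(2MB\bar\delta))$ in polynomial time (Theorem 2). All sources may be different, and their errors need not be monotonic. For fixed $B$ and polynomially bounded $\bar\delta$, the gap per source is $O(\log^5M/M)$.
- We prove that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a cyclic schedule with gap at most $B^{1-\epsilon}$. This holds even for monotonic errors (Theorem 3).
- We give instances with $B\le2$ on which the Lagrangian bound and Net Gain Maximization each miss the optimum by a constant times $M$ (Section VI).

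### A. Related Works

Non-monotonic inference errors and the selection-from-buffer model were studied in [3], where asymptotic optimality for multiple sources relies on a global attractor condition. A Whittle index policy for choosing processing times together with transmissions was developed in [4], for one channel and monotonic costs. For discounted multi-task inference, [5] obtained a per-task gap that decays as the inverse square root of the system scale.

Our problem is an average-cost weakly coupled Markov decision process. For fully heterogeneous arms, [6] obtained a per-arm gap of $O(1/\sqrt M)$ under mixing assumptions. For homogeneous arms, [7] obtained $O(1/M)$ under non-degeneracy and local stability conditions. These results let the budget grow in proportion to $M$. Our arms are periodic, and $N/M$ may be arbitrarily small.

The closest work on transmission timing is that of Fetik [8]. For unit-size tasks on one channel, with deadlines in $[m,2m]$ and density at most one, he showed that extending each deadline by $O(\log^3m)$ suffices. His construction adjusts the phases of periodic visits to cancel low frequencies of the counting error. Our Lemma 2 is a variant of this phenomenon, which we do not claim as new. We prove the form we need, in which the total rate is arbitrary and no source makes extra transmissions. Pinwheel scheduling is PSPACE-complete [9] and is strongly NP-complete at density one [10]. We use the latter result.

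Feature lengths add a packing problem to the timing problem. The Steinitz lemma [11] bounds the cumulative deviation by the dimension times the size of the vectors. This is of order $B^2$ already when a slot holds $B$ features. Theorem 1 reduces it to nearly $B$ by repacking the slots before ordering them. The proof borrows exchange arguments from integer programming [12], the use of Frobenius bounds on items ranked by efficiency from Chan and He [13], and iterated rounding from [14], [15].

## II. System Model and Scheduling Policy

### A. System Model

We use the model of [1, Sec. V]. Source $j\in\{1,\dots,M\}$ stores its latest $B_j$ samples, and $B=\max_jB_j\le N$. In slot $t=0,1,\dots$, the scheduler selects a feature length $l_j(t)\ge0$ and a buffer position $b_j(t)\ge0$ subject to

$$l_j(t)+b_j(t)\le B_j,\qquad \sum_{j=1}^M l_j(t)\le N. \tag{1}$$

Length zero means no transmission. We may assume $N\le MB$, since further channels cannot be used.

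The state of source $j$ consists of its AoI $\Delta_j(t)\ge1$ and the length $d_j(t)\in\{1,\dots,B_j\}$ of its last delivered feature. The initial state is arbitrary, and

$$(\Delta_j(t+1),d_j(t+1))=\begin{cases}(b_j(t)+1,\ l_j(t)),&l_j(t)\ge1,\\ (\Delta_j(t)+1,\ d_j(t)),&l_j(t)=0.\end{cases}$$

### B. Inference Error

In state $(\delta,d)$, source $j$ incurs error $p_j(\delta,d)\in[0,1]$. We assume that $p_j(\delta,d)=p_j(\bar\delta,d)$ for all $\delta\ge\bar\delta$. The algorithms in [1] likewise truncate the AoI. The input consists of $N$ and the tables of rational values $p_j(\delta,d)$ for $\delta\le\bar\delta$.

Let $Q$ be the least power of two with $Q\ge2MB\bar\delta$, and let $\Lambda=\log Q$. Logarithms are to base two, and all implied constants are absolute.

### C. Scheduling Policy and Problem Formulation

Let $\Pi$ be the set of causal, possibly randomized policies that satisfy (1) and do not observe signal values. The co-design problem is

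$$\bar p_{\rm opt}=\inf_{\pi\in\Pi}\bar p_\pi,\qquad \bar p_\pi=\sum_{j=1}^M\limsup_{T\to\infty}\frac1T\,\mathbb E_\pi\Big[\sum_{t=1}^{T}p_j(\Delta_j(t),d_j(t))\Big]. \tag{2}$$

A *cyclic schedule* is an explicit finite list of initial decisions, followed by an explicit finite list that repeats forever. Its error can be evaluated in polynomial time. Its *optimality gap* is $\bar p_\pi-\bar p_{\rm opt}$.

## III. Preliminaries: Impact of Feature Length on the Lower Bound

The Lagrangian bound of [1] limits only the average number of channels used. It ignores whether the features fit together in individual slots, so we strengthen it.

We identify $c\in\mathbb Z_+^B$ with a multiset containing $c_l$ items of length $l$. Its *load* is $\ell(c)=\sum_l lc_l$. Define

$$\mathcal K_N=\operatorname{conv}\{c\in\mathbb Z_+^B:\ell(c)\le N\},\qquad \mathcal K_N^==\operatorname{conv}\{c\in\mathbb Z_+^B:\ell(c)=N\}.$$

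An *active mode* of source $j$ is a triple $a=(l,b,\tau)$ with $l\ge1$, $0\le b\le B_j-l$, and $1\le\tau\le\bar\delta$. It sends a feature of length $l$ from position $b$ every $\tau$ slots. There is also an *idle mode* $a=0$. The mode costs are

$$f_{j,(l,b,\tau)}=\frac1\tau\sum_{k=1}^{\tau}p_j(b+k,l),\qquad f_{j,0}=\min_{1\le d\le B_j}p_j(\bar\delta,d).$$

With $z_{j,a}\ge0$ denoting the fraction of time that source $j$ spends in mode $a$, let

$$\bar p_{\rm LP}=\min\Big\{\sum_{j,a}f_{j,a}z_{j,a}\ :\ \sum_a z_{j,a}=1,\ \ x_l=\sum_{j,b,\tau}\frac{z_{j,(l,b,\tau)}}{\tau},\ \ x\in\mathcal K_N\Big\}. \tag{3}$$

Multisets correspond to paths on the nodes $0,\dots,N$ with steps of length at most $B$. Hence (3) can be written as a linear program of polynomial size in flow variables.

**Lemma 1.** $\bar p_{\rm LP}\le\bar p_{\rm opt}$.

*Proof.* Fix a sample path and a horizon $T$. A transmission $(l,b)$ in slot $t<T$ determines its source's error in slots $t+1,\dots,t+\tau$, where $t+\tau$ is the next transmission slot or $T$, whichever is earlier. Assign the first $\min(\tau,\bar\delta)$ of these slots to mode $(l,b,\min(\tau,\bar\delta))$. Assign all remaining slots to the idle mode.

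The resulting time fractions are feasible in (3), because $x$ is the average of the multisets actually sent. An idle slot has error at least $f_{j,0}$, except possibly among the first $\bar\delta$ slots. The average error is therefore at least $\bar p_{\rm LP}-M\bar\delta/T$. Take expectations and let $T\to\infty$. ∎

## IV. Learning and Communications Co-design: Achievable Gap

A solution of (3) specifies only rates. We first decide which feature lengths each slot offers, then decide when each source requests a transmission, and finally match requests to offers.

### A. Feature Length Sequencing

**Theorem 1.** *Let $B,N,T$ be positive integers and let $x\in\mathcal K_N^=$ be rational. There are $c(0),\dots,c(T-1)\in\mathbb Z_+^B$, each of load $N$, such that*

$$\max_{k\le T}\Big\|\sum_{t<k}c(t)-kx\Big\|_1=O\big(B\log^4(2B)\log(2BT)\big). \tag{4}$$

*They can be computed in time polynomial in $B,N,T$ and the bit length of $x$.*

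The proof, in Appendix B, has three steps. We remove a fixed multiset that can be offered in every slot. We repack the rest so that any part drawn from $K$ different lengths has only $O(B/K)$ items. We then order these parts, at a cost of about $K\cdot B/K$ each.

It matters that Theorem 1 gives up no capacity. Leaving even one channel unused can cost order $M/N$ in total error, which is much larger than $B$ when sources are numerous.

### B. Transmission Timing

For a multiset $X$ of integer times, call slot $t$ *$\tau$-covered* if $z<t\le z+\tau$ for some $z\in X$. Let $U_\tau(X)$ be the number of slots in $\{1,\dots,T\}$ that are not $\tau$-covered.

**Lemma 2.** *Let $T=Q^2$. Given at most $M$ integer periods $\tau_j\le\bar\delta$ with total rate $\rho=\sum_j1/\tau_j$, one can compute in polynomial time multisets $X_j$ of nonnegative integers such that:*

*(a) $|X_j|\le\lceil T/\tau_j\rceil$;*

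*(b) any $k$ consecutive slots contain at most $\rho k+O(\Lambda^2)$ points in total;*

*(c) $\sum_jU_{\tau_j}(X_j)=O(\Lambda^3T)$.*

The proof is in Appendix C. Property (a) is needed because an extra transmission can increase a non-monotonic error.

### C. The Cyclic Co-design Policy

> **Algorithm 1: Cyclic Co-design**
>
> 1. Solve (3). Keeping the optimal $x$ fixed, choose a basic optimal $z$.
> 2. Call a source *active* if it uses a single mode and that mode is active. Denote this mode by $(l_j,b_j,\tau_j)$. Every other source sends one initial feature, in a slot of its own, with a length attaining $f_{j,0}$. It then stays silent.
> 3. Increase $x_1$ by $N-\ell(x)$, so that $x\in\mathcal K_N^=$. Apply Theorem 1 with $T=Q^2$. Slot $t$ has $c_l(t)$ *real offers* of length $l$.
> 4. For each $l$, apply Lemma 2 to the active sources with $l_j=l$. Regard the resulting points as requests.
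> 5. Serve these requests first-come, first-served, using $\lfloor(t+1)x_l\rfloor-\lfloor tx_l\rfloor$ *virtual offers* in slot $t$.
> 6. Move the request served by the $k$-th virtual offer of length $l$ to the $k$-th real offer of length $l$. Discard it if there is no such offer. Merge simultaneous requests of the same source.
> 7. For each remaining request of source $j$, send the feature $(l_j,b_j)$. Repeat these $T$ slots forever.

**Theorem 2.** *For every instance of the model in Section II, Algorithm 1 runs in deterministic polynomial time and returns a cyclic schedule $\pi$ satisfying (1) and*

$$\bar p_{\rm LP}\le\bar p_{\rm opt}\le\bar p_\pi\le\bar p_{\rm LP}+O\big(B\log^5(2MB\bar\delta)\big). \tag{5}$$

The proof is in Appendix D. Each source in this schedule uses one feature length and one buffer position. Thus one predictor per source suffices to come within the gap (5) of every policy with time-variant feature lengths.

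## V. Learning and Communications Co-design: Converse

**Theorem 3.** *The following statements hold even when $N=B$ and every error function is $\{0,1\}$-valued, non-decreasing in the AoI, and non-increasing in the feature length.*

*(a) For every fixed $\epsilon\in(0,1)$, it is NP-hard to distinguish $\bar p_{\rm opt}=0$ from $\bar p_{\rm opt}>B^{1-\epsilon}$ on instances with $M\le B^{1+\epsilon}$ and $\bar\delta=O(B)$.*

*(b) There is a constant $c>0$ such that, for all sufficiently large $B$, some instance with $M=3B$ and $\bar\delta=O(B)$ has $\bar p_{\rm LP}=0$ and $\bar p_{\rm opt}\ge cB$.*

The proof is in Appendix E. Long features occupy most slots entirely, which forces the short features to travel in nearly full, exactly periodic groups.

On these instances, Theorem 2 gives a gap of $O(B\log^5B)$. By part (a), a polynomial-time algorithm that always returns a cyclic schedule with gap at most $B^{1-\epsilon}$ would imply $\mathrm P=\mathrm{NP}$. Part (b) shows, without any complexity assumption, that (5) is tight up to its logarithmic factor.

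## VI. Analytical Evaluations

### A. The Lagrangian Lower Bound

Take $N=3$, $B=2$, and $M=3k$. Each source has error zero if $d=2$ and $\delta\le2k$, and error one otherwise.

Sending length two from every source once per $2k$ slots uses three channels on average, so the Lagrangian bound is zero. However, only one such feature fits in a slot. After the first $2k$ slots, at most $2k$ sources can have zero error at once. Hence $\bar p_{\rm opt}\ge M/3$, and the Lagrangian bound cannot replace $\bar p_{\rm LP}$ in (5).

### B. Net Gain Maximization

Take $B=1$ and $M=2N$, with common errors $p(1),p(2),\dots$ equal to $\tfrac12,0,\tfrac35,0,1,1,\dots$ Serving the two halves alternately gives error $M/4$, which equals the Lagrangian bound.

The optimal dual prices are $\lambda\in[0,1/10]$. At such a price, the optimal single-source cost is $g=1/4+\lambda/2$. The net gain of [1] at AoI $\delta$ is

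$$\alpha(\delta)=\min_{\tau>\delta}\sum_{k=\delta+1}^{\tau}(p(k)-g).$$

Thus $\alpha(1)<0$, $\alpha(3)<0$, and $\alpha(4)=1-g>\tfrac35-2g=\alpha(2)\ge0$.

Start half the sources at AoI one and half at AoI three. The policy idles for one slot and then serves the sources of AoI four. This restores the initial state with the halves exchanged. Every source therefore has period four and average error $11/40$, so the optimality gap is $M/40$. Algorithm 1 has gap $O(\log^5M)$ on the same instance.

## VII. Conclusion

For multi-source remote inference over reliable channels, with bounded errors that are eventually constant in the AoI, a polynomial-time cyclic schedule achieves a total gap that is linear in the largest feature length up to logarithmic factors. The exponent of the feature length cannot be lowered unless $\mathrm P=\mathrm{NP}$. We have not optimized the constants, the power of the logarithm, or the running time. The analysis does not cover unreliable channels.

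## References

[1] M. K. C. Shisher, B. Ji, I-H. Hou, and Y. Sun, "Learning and communications co-design for remote inference systems: Feature length selection and transmission scheduling," arXiv:2308.10094, 2023.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" *IEEE INFOCOM*, 2012.

[3] M. K. C. Shisher, Y. Sun, and I-H. Hou, "Timely communications for remote inference," *IEEE/ACM Trans. Netw.*, 2024.

[4] V. Tripathi, L. Ballotta, L. Carlone, and E. Modiano, "Computation and communication co-design for real-time monitoring and control in multi-agent systems," *WiOpt*, 2021.

[5] M. K. C. Shisher, A. Piaseczny, Y. Sun, and C. G. Brinton, "Computation and communication co-scheduling for multi-task remote inference," arXiv:2501.04231, 2025.

[6] X. Zhang, Y. Hong, and W. Wang, "Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs," arXiv:2502.06072, 2025.

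[7] Y. Hong, X. Zhang, Q. Xie, Y. Chen, and W. Wang, "Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs," arXiv:2609.38132, 2026.

[8] F. Fetik, "Pinwheel density for large minimum periods and Bamboo Garden Trimming," arXiv:2612.50834, 2026.

[9] D. Fotakis et al., "Pinwheel scheduling is PSPACE-complete," arXiv:2611.34869, 2026.

[10] Y. Kobayashi, B. Lin, and J. Swernofsky, "Dense pinwheel packing is strongly NP-complete," arXiv:2609.20075, 2026.

[11] V. S. Grinberg and S. V. Sevast'yanov, "Value of the Steinitz constant," *Funct. Anal. Appl.*, vol. 14, 1980.

[12] F. Eisenbrand and R. Weismantel, "Proximity results and faster algorithms for integer programming using the Steinitz lemma," arXiv:1707.00481, 2017.

[13] T. M. Chan and Q. He, "More on change-making and related problems," *J. Comput. Syst. Sci.*, vol. 124, 2022.

[14] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Appl. Math.*, vol. 3, 1981.

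[15] N. Karmarkar and R. M. Karp, "An efficient approximation scheme for the one-dimensional bin-packing problem," *IEEE FOCS*, 1982.

[16] P. Erdős and R. L. Graham, "On a linear diophantine problem of Frobenius," *Acta Arith.*, vol. 21, 1972.

[17] P. Scherk, "Distinct elements in a set of sums," *Amer. Math. Monthly*, vol. 62, 1955.

## Appendix A: Standard Tools

Notation introduced in an appendix is local to it.

**Fact 1 (basic solutions).** If $n$ finite probability vectors satisfy $e$ linear equations, then these equations have a solution in probability vectors of which at most $e$ are not point masses. Indeed, a basic solution has at most $n+e$ nonzero entries.

**Fact 2 (Erdős and Graham [16]).** If $a_1<\dots<a_k$ are positive integers with greatest common divisor one, then every integer at least $2a_k^2/k$ is a nonnegative integer combination of them.

**Fact 3 (short zero sums).** A list of $l$ residues modulo $l$, each occurring at most $\mu$ times, has a nonempty sublist of at most $\mu$ terms with sum zero.

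This follows from Scherk's theorem [17]: if finite subsets $A,A'$ of an abelian group satisfy $A\cap(-A')=\{0\}$, then $|A+A'|\ge|A|+|A'|-1$. We may assume that no listed residue is zero. Distribute the list among $\mu$ sets without repetitions, and add zero to each set. If zero had only the trivial representation in their sumset, induction would give that sumset at least $l+1$ elements, which is impossible.

The next lemma is an iterated rounding argument in the style of [14].

**Lemma 3.** *Let $v=(v^1,\dots,v^G)$ be a random vector with finite support, where $v^i\in\mathbb R^{K_i}$ and always $\|v^i\|_1\le A/K_i$. For every $T$, there are $v(0),\dots,v(T-1)$ in its support such that*

$$\Big\|\sum_{t<k}\big(v^i(t)-\mathbb Ev^i\big)\Big\|_1\le4GA\log(2T)\qquad\text{for all }i\text{ and }k\le T.$$

*Proof.* Initially give every slot the law of $v$. Call a slot undecided if its law is not a point mass, and suppose that $n$ slots are undecided.

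For each $i$, divide the undecided slots, in time order, into batches of $2GK_i$ slots and at most one incomplete batch. Require the sum of the means of $v^i$ to stay unchanged on every complete batch. This imposes at most $\sum_iK_i\,n/(2GK_i)=n/2$ equations. By Fact 1, we can satisfy them while leaving at most $n/2$ slots undecided.

For a given $i$, only one batch can contribute to the change in a given prefix sum. That change is at most $2GK_i\cdot2A/K_i=4GA$. All slots are decided after at most $\log(2T)$ rounds. ∎

## Appendix B: Proof of Theorem 1

### 1) Removing a Fixed Multiset

Starting from $u=0$, add items to $u\in\mathbb Z_+^B$ for as long as it is possible to keep

$$y:=x-u\in\mathcal K^=_{N-\ell(u)}.$$

Among all laws on multisets $c$ of load $N-\ell(u)$ with mean $y$, choose a rational one that minimizes $\mathbb E\|c\|_2^2$. For the analysis, view it as the uniform law on a finite list.

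**Claim 1.** *Any two members $c,c'$ of the list satisfy $\|(c-c')^+\|_1\le2B$.*

Suppose otherwise, and put $z=c-c'$. Order the items of $z^+$ so that one copy of each distinct length comes first. At least $B+1$ further items follow these copies; call them late.

Start a walk at zero. When its position is nonpositive, add the next item of $z^+$. When its position is positive, subtract the next item of $z^-$. Since $\ell(z^+)=\ell(z^-)$, the walk uses every item. Just before each addition, its position lies in $\{-B+1,\dots,0\}$. Hence two late additions start from the same position.

Take the steps from the first of these additions up to, but excluding, the second. They form a signed vector $e$ with $\ell(e)=0$, and each $e_l$ lies between $0$ and $z_l$. Moreover $0<e_l<z_l$ for some $l$, because $e$ contains a late item but not the first copy of that length. Replacing $c,c'$ by $c-e,c'+e$ preserves both loads and the mean. It changes the sum of squared norms by

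$$-2\sum_le_l(z_l-e_l)<0.$$

This contradicts minimality and proves Claim 1. By convexity, every member of the list satisfies

$$\|(c-y)^+\|_1\le2B,\qquad\|(y-c)^+\|_1\le2B. \tag{6}$$

For each power of two $s\le B$, define the *class* $I_s=\{l\le B:s\le l<2s\}$.

**Claim 2.** *Every class satisfies $\sum_{k\in I_s}y_k<12B$.*

Suppose otherwise. Choose $l\in I_s$ with $y_l$ largest, so that $y_l\ge12$. Put $\mu=\lfloor(y_l-1)/2\rfloor\ge y_l/4$. By (6), every member $c$ satisfies

$$\sum_{k\in I_s}\min(c_k,\mu)\ge\frac14\sum_{k\in I_s}y_k-2B\ge B\ge l.$$

The lengths in $I_s$ are distinct modulo $l$. By Fact 3, $c$ contains a nonempty multiset $P$ of at most $\mu$ items from $I_s$ whose load is $al$, for an integer $a$ with $1\le a<2\mu\le y_l-1$.

Suppose that $c$ contains no item of length $l$. Some other member contains at least $y_l$ such items. Exchange $P$ for $a$ of them. The loads and the mean are unchanged, and both members now contain length $l$.

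Members that still lack length $l$ have never been modified, so this operation can be repeated until every member contains length $l$. We could then add one item of length $l$ to $u$. This contradiction proves Claim 2.

Return to the minimizing law. By Claim 2 and (6), its multisets have at most $14B$ items in each class. Their load in class $I_s$ is therefore at most $28Bs$.

### 2) Repacking into Small Parts

**Claim 3.** *There are $J\le2\log^2(2B)$ indices $i$, each with a set $S_i\subseteq I_{s_i}$ of size $K_i\ge1$ and an integer $V_i$, and there are*

- *a finite random tuple $(r_i,m_i)_{i\le J}$, where $r_i$ is a multiset over $S_i$ and $m_i\in\mathbb Z_+$;*
- *random multisets $\beta_i$ over $S_i$ of load $V_i$, called blocks;*

*such that the following always hold:*

$$\|r_i\|_1\le\frac{38B}{K_i},\qquad\|\beta_i\|_1\le\frac{V_i}{s_i}\le\frac{18B}{K_i},\qquad\frac{m_iV_i}{s_i}\le28B, \tag{7}$$

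$$\ell(u)+\sum_i\big(\ell(r_i)+m_iV_i\big)=N,\qquad u+\sum_i\big(\mathbb Er_i+\mathbb Em_i\,\mathbb E\beta_i\big)=x. \tag{8}$$

We process each class $I_s$ in phases, and each phase creates one index $i$. At the start of a phase, the unprocessed part of the class is a random multiset $a$ over a set $S\subseteq I_s$. Initially, $S=I_s$ and $a$ is the restriction of $c$ to $I_s$. Put

$$K=|S|\le s,\qquad g=\gcd S,\qquad F=16s^2/K.$$

Let $V$ be the least multiple of $g$ with $V\ge F$. Then $V<F+2s\le18s^2/K$.

Consider any $H\subseteq S$ with $|H|\ge K/2$, and let $h=\gcd H$. Its elements are distinct multiples of $h$ below $2s$. This observation, together with Fact 2 applied to $H/h$, gives

$$h\le4s/K,\qquad\text{and every multiple of $h$ that is at least $F$ is the load of a multiset over $H$.} \tag{9}$$

*The linear program of a phase.* For each possible value $R$ of $\ell(a)$, choose a conditional law for a pair $(a',m)\in\mathbb Z_+^S\times\mathbb Z_+$ with $\ell(a')+mV=R$. Also choose weights $w_\beta\ge0$ on the multisets $\beta$ over $S$ of load $V$. Maximize $\mathbb Em$ subject to

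$$\mathbb Ea'+\sum_\beta w_\beta\beta=\mathbb Ea,\qquad\mathbb Em=\sum_\beta w_\beta. \tag{10}$$

This program is bounded, and it is feasible with $a'=a$ and $m=0$. Take an optimal solution. Linear programming duality gives multipliers $\varphi\in\mathbb R^S$ and $\psi\in\mathbb R$ for (10) with two properties:

- Every block satisfies $\varphi\cdot\beta\le\psi$.
- Every pair $(a',m)$ of positive probability maximizes the *score* $\varphi\cdot a'+(\psi+1)m$ among pairs with the same total load.

Let $\theta$ be the $\lceil K/2\rceil$-th largest of the ratios $\varphi_l/l$, $l\in S$. Put $H=\{l\in S:\varphi_l/l\ge\theta\}$ and $h=\gcd H$, and define

$$L=\begin{cases}\{l\in S:\varphi_l/l\le\theta\},&h=g,\\ \{l\in S:\varphi_l/l<\theta\},&h>g.\end{cases}$$

*Every $a'$ of positive probability has fewer than $38s/K$ items in $L$.* Suppose otherwise. Any $h$ integers contain a nonempty sublist whose sum is divisible by $h$. Remove such sublists repeatedly from the items of $a'$ in $L$, until fewer than $h$ items remain. Let $P$ be the union of the removed sublists. Then $h$ divides $\ell(P)$, and by (9),

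$$\ell(P)\ge34s^2/K\ge V+F.$$

If $h>g$, use (9) to replace $P$ by a multiset over $H$ of the same load. The score strictly increases, since $\varphi\cdot P<\theta\ell(P)$.

If $h=g$, then (9) provides a block over $H$, so $\psi\ge\theta V$. Replace $P$ by a multiset over $H$ of load $\ell(P)-V$, and increase $m$ by one. The score increases by at least

$$\theta(\ell(P)-V)+\psi+1-\theta\ell(P)\ge1.$$

Both cases contradict maximality of the score.

*Output of the phase.* Extend the random tuple constructed so far by drawing $(a',m)$ from its conditional law given $\ell(a)$. Set $s_i=s$, $S_i=S$, $V_i=V$, and $m_i=m$. Let $r_i$ be the restriction of $a'$ to $L$. Give $\beta_i$ the law proportional to $w_\beta$, or let it be any fixed block if $\mathbb Em=0$.

The bounds (7) hold, since the unprocessed load never exceeds $28Bs$. Continue with the set $S\setminus L$ and the restriction of $a'$ to that set, and stop when the set is empty. Each phase preserves the total load in every outcome and preserves the mean by (10). This gives (8) at the end.

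If $h=g$, the new set has fewer than $K/2$ elements. If $h>g$, the new set is $H$, whose greatest common divisor is at least $2g$. Each case occurs at most $\log(2B)$ times in a class, and there are at most $\log(2B)$ classes. Claim 3 follows.

### 3) Ordering the Parts

Apply Lemma 3 to the $2J$ components $r_i$ and $m_iV_i/s_i$, with $A=38B$. This produces tuples $(r_i(t),m_i(t))_i$ for $t<T$. Each component has prefix deviation $O(JB\log(2T))$.

For each $i$, apply Lemma 3 separately to $\beta_i$, with $G=1$ and $A=18B$. This produces a sequence of $28BT$ blocks with prefix deviation $O(B\log(2BT))$.

Let $c(t)$ consist of $u$, all the multisets $r_i(t)$, and the next $m_i(t)$ unused blocks from each sequence. There are enough blocks because $m_i(t)\le28B$. By (8), $c(t)$ has load $N$.

Fix $k$, and put $n_i=\sum_{t<k}m_i(t)$. By (8), the deviation in (4) is the sum over $i$ of three terms:

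1. the deviation of $\sum_{t<k}r_i(t)$ from $k\,\mathbb Er_i$;
2. the deviation of the first $n_i$ blocks from $n_i\,\mathbb E\beta_i$;
3. the vector $(n_i-k\,\mathbb Em_i)\,\mathbb E\beta_i$.

The third term has norm at most $|n_i-k\,\mathbb Em_i|\,V_i/s_i$. Thus each term has norm $O(JB\log(2BT))$, and their total is $O(J^2B\log(2BT))$. This proves (4).

### 4) Running Time

The membership tests in Step 1 and the programs (10) are flow programs on partial loads. To minimize $\mathbb E\|c\|_2^2$, use a layered graph whose $l$-th layer chooses $c_l$ at cost $c_l^2$. Path decomposition yields laws of polynomial support.

After each phase, replace the law of the whole tuple, including its unprocessed parts, by a basic solution with the same mean. This keeps its support polynomial. Earlier basic solutions enter later programs only through right-hand sides, so each program adds only polynomially many bits to a common denominator. ∎

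## Appendix C: Proof of Lemma 2

We first allow real times. For a finite multiset $X$, let

$$C_\tau(X)=\Big|\bigcup_{z\in X}(z,z+\tau]\Big|$$

be its covered length. Start with $X_j=\tau_j\mathbb Z\cap[0,T)$. This satisfies (a) and $C_{\tau_j}(X_j)\ge T$. We will only move or delete points, so there are never more than $MT\le Q^3$ of them.

### 1) A Smoothed Counting Bound

Let $r=3\Lambda$, and let $\xi$ be the average of $r$ independent uniform variables on $[0,1]$. We say that the points satisfy $\mathcal I(w,E)$ if

$$\sum_j\sum_{z\in X_j}\Pr\{y<z+w\xi\le y'\}\le\rho(y'-y)+E\qquad\text{for all }y<y'.$$

Initially $\mathcal I(Q,r)$ holds. To see this, note that the number of points of $\tau_j\mathbb Z+v$ in $(y,y']$ differs from $(y'-y)/\tau_j$ by a $\tau_j$-periodic function of $v$. This function has mean zero and absolute value at most one. One summand of $Q\xi$ is uniform on an interval of length $Q/r$. Averaging over it reduces the difference to at most $\tau_jr/Q$. These bounds sum to at most $r$.

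We show that one stage turns $\mathcal I(w,E)$ into $\mathcal I(w/2,E+96r+4)$. The stage moves each point forward by at most $w/2$ and loses $O(\Lambda^2T)$ of total covered length. We run it for $w=Q,Q/2,\dots,2/Q$. All points then remain in $[0,T+Q)\subseteq[0,2T)$.

### 2) Construction of One Stage

Splitting each uniform variable into its first binary digit and its remainder gives

$$w\xi\overset{d}{=}\frac w2\,\xi+\zeta,\qquad\zeta=\frac{w}{2r}\operatorname{Bin}(r,\tfrac12)\in[0,w/2], \tag{11}$$

with independent terms on the right.

Partition the line into half-open *cells* of length $w/16$, aligned at zero. For $0\le k\le\Lambda$, partition $[0,2T)$ into half-open *level-$k$ windows* of length $2^kw$.

A *run* is the nonempty collection of one source's points in one window, using the positions at the start of the stage. Each run carries a law on the support of $\zeta$, describing a common shift of its points. Start with the level-$\Lambda$ runs, each carrying the law of $\zeta$. Call a run undecided if its law is not a point mass.

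For $k=\Lambda,\dots,0$, do the following in every level-$k$ window.

1. Change the laws of the undecided runs. For every cell and every $0\le i<r$, preserve the expected sum of $z^i$ over their shifted points $z$ that lie in that cell. The shifted points meet at most $16\cdot2^k+8\le24\cdot2^k$ cells. By Fact 1, we can leave at most $24r2^k$ runs undecided.
2. If $k>0$, split each undecided run at the midpoint of the window. Its nonempty parts inherit its law.

At the end, each level-zero window has at most $24r$ undecided runs. In each of them, delete all points except the first, and give that point shift zero. Then apply all shifts.

### 3) Loss of Covered Length

There are at most $2TM/(Qw)\le T/w$ initial runs. Each level makes at most $48rT/w$ splits. Hence there are $O(r\Lambda T/w)$ final runs.

Deletions affect at most $48rT/w$ runs. Each of these lies in a window of length $w$, so reducing it to its first point loses at most $w$ of covered length.

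To account for the shifts, fix a source. Assign to each run the interval from its first point to the first point of the next run, with an unbounded interval for the last run. Whatever is covered in this interval is covered by that run. Discard the last $w/2$ of each bounded interval. After shifting, the remaining covered parts stay in their own intervals, so they remain disjoint. The shifts therefore lose at most $w/2$ per run.

The total loss in the stage is $O(r\Lambda T)=O(\Lambda^2T)$.

### 4) Preservation of the Counting Bound

Fix $y<y'$. Let $G$ be the distribution function of $w\xi/2$, and put

$$\Psi(z)=G(y'-z)-G(y-z)\in[0,1].$$

By (11) and $\mathcal I(w,E)$, the expected sum of $\Psi$ over the shifted points is initially at most $\rho(y'-y)+E$.

The variable $w\xi/2$ is a sum of $r$ uniform variables on $[0,w/(2r)]$. Therefore $G^{(r)}$ is $(2r/w)^r$ times an $r$-th finite difference of a unit step, and $G^{(r-1)}$ is Lipschitz with constant at most $(4r/w)^r$. Taylor expansion at the center of a cell approximates $\Psi$ on that cell by a polynomial of degree below $r$, with error at most

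$$\frac{2(4r/w)^r(w/32)^r}{r!}\le2(e/8)^r\le2\cdot2^{-r}=2Q^{-3}.$$

The changes of law preserve the expected sum of this piecewise polynomial. Together, they therefore change the expected sum of $\Psi$ by at most $4$.

Deleting points cannot increase that sum. Resetting the shift of a leftover point $z$ matters only if $z\in[y-w,y]\cup[y'-w,y']$. These intervals meet at most four level-zero windows, so resetting adds at most $96r$. This proves $\mathcal I(w/2,E+96r+4)$.

### 5) Return to Integer Times

After $2\Lambda$ stages, $\mathcal I(1/Q,O(\Lambda^2))$ holds, and the total covered length has decreased by $O(\Lambda^3T)$.

If $z\in(y,y']$, then always $z+\xi/Q\in(y,y'+1/Q]$. Since $\rho\le Q$, every interval of length $k$ contains at most $\rho k+O(\Lambda^2)$ points.

Replace each point $z$ by $\lfloor z+\theta\rfloor$, using a common $\theta\in[0,1)$. This gives (b). An integer $t$ is now $\tau_j$-covered exactly when $t-\theta$ belonged to the real covered set of source $j$. Averaging over $\theta$, we can choose it so that the total number of covered integers is at least the total covered length.

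All covered integers lie in $[1,T+Q+\bar\delta]$. Those beyond $T$ number at most $M(Q+\bar\delta)\le T$, counted over all sources. This proves (c).

All positions are multiples of $1/(rQ)$, so only $rQ$ values of $\theta$ need to be tested. There are polynomially many linear systems, each of polynomial size, and bit lengths are controlled as in Appendix B. ∎

## Appendix D: Proof of Theorem 2

The schedule satisfies (1), because each repeated slot uses only its real offers and each initial slot carries one feature. Polynomial running time follows from Theorem 1 and Lemma 2. By Lemma 1, only the last inequality in (5) remains.

**Sources that are not active.** With $x$ fixed, (3) has $M+B$ equality constraints. A basic solution therefore has at most $B$ sources that use more than one mode. Silencing them adds at most $B$ to the objective. A source that uses only the idle mode has long-run error exactly $f_{j,0}$.

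**Uncovered slots.** Before Step 5, Lemma 2 bounds the number of uncovered slots, summed over all active sources, by $O(B\Lambda^3T)$.

Truncate all times at $T$, and regard discarded requests and nonexistent offers as occurring at time $T$. Such requests cover no slot in $\{1,\dots,T\}$. Moving one request by one slot creates at most one uncovered slot, and merging simultaneous requests creates none. It suffices to bound the total displacement in Steps 5 and 6.

The active sources of length $l$ have total rate at most $x_l$. Any $k$ consecutive slots contain at least $x_lk-1$ virtual offers. By Lemma 2(b), the queue in Step 5 always has length $O(\Lambda^2)$. Summing the queue lengths over slots and over $l$, the displacement in Step 5 is $O(B\Lambda^2T)$.

For Step 6, the truncated time of the $k$-th offer is the number of $t\in\{1,\dots,T\}$ such that fewer than $k$ offers precede slot $t$. The displacement is therefore at most

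$$\sum_{t=1}^{T}\sum_{l=1}^B\Big|\sum_{t'<t}c_l(t')-\lfloor tx_l\rfloor\Big|=O(B\Lambda^5T),$$

by Theorem 1. Thus the final numbers $U_j$ of uncovered slots satisfy $\sum_jU_j=O(B\Lambda^5T)$.

**Error of an active source.** Let source $j$ have mode $a_j=(l_j,b_j,\tau_j)$. Charge the error in each covered slot to the latest preceding transmission. Since errors are nonnegative, one transmission is charged at most

$$\sum_{k=1}^{\tau_j}p_j(b_j+k,l_j)=\tau_jf_{j,a_j}.$$

There are at most $\lceil T/\tau_j\rceil$ transmissions per cycle, and each uncovered slot costs at most one. The error per cycle is therefore at most $Tf_{j,a_j}+\bar\delta+U_j$. Summing over sources gives

$$\bar p_\pi\le\bar p_{\rm LP}+B+\frac{M\bar\delta}{T}+O(B\Lambda^5)=\bar p_{\rm LP}+O(B\Lambda^5).\qquad∎$$

## Appendix E: Proof of Theorem 3

Call positive integers $a_1,\dots,a_n$ *packable* if there are pairwise disjoint residue classes $t_i\bmod a_i$. Equivalently,

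$$t_i\not\equiv t_j\pmod{\gcd(a_i,a_j)}\qquad\text{for all }i\ne j. \tag{12}$$

Kobayashi, Lin, and Swernofsky [10] proved that the following problem is NP-complete: given $a_i$ in unary with $\sum_i1/a_i=1$, can one task be assigned to each slot so that every $a_i$ consecutive slots contain task $i$? A feasible instance has a periodic schedule, in which density one forces every gap of task $i$ to equal $a_i$. Thus packability is NP-hard for unary input.

### 1) The Instance

Put

$$A=\max_ia_i,\qquad R=100n^2A,\qquad P=2AR,\qquad H=2P^2,\qquad\varepsilon_0=\frac1{160nAH^2P}.$$

Choose distinct primes $q_1,\dots,q_n$ in $(R,2R]$. The classical lower bound $R/(3\ln(2R))$ on the number of such primes shows that there are enough. Let $\tau_i=a_iq_i$. Then

$$R<\tau_i\le P,\qquad\gcd(\tau_i,\tau_j)=\gcd(a_i,a_j)\ \ (i\ne j),\qquad\rho:=\sum_{i=1}^n1/\tau_i\le\tfrac12.$$

Take any integer $B\ge(n+1)/\varepsilon_0$. Set $N=B$ and $\tau_0=\lceil(B+n)/(1-\rho)\rceil$. The instance has two kinds of sources.

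- For each $i$, there is a group of $B$ *short* sources with buffer size one and error $\mathbf 1\{\delta>\tau_i\}$.
- There are $B$ *long* sources with buffer size $B$. Their error is zero if $d=B$ and $\delta\le\tau_0$, and one otherwise.

These errors have the required monotonicity. Also $M=(n+1)B$ and $\bar\delta=O(B)$.

### 2) Packable Inputs Have Zero Error

Let group $i$ transmit in the slots congruent to $t_i$ modulo $\tau_i$. By (12), these classes are disjoint. Let the long sources send length $B$ in the remaining slots, in rotation.

Any $\tau_0$ consecutive slots contain at least $(1-\rho)\tau_0-n\ge B$ remaining slots. Every source therefore eventually has zero error.

### 3) Small Error Implies Packability

Suppose that $\bar p_{\rm opt}<\varepsilon_0B$. For arbitrarily long horizons, there is then a sample path with average total error at most $\varepsilon_0B$. Write $\langle\cdot\rangle$ for time averages on such a path. Boundary effects contribute $o(1)$.

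Call a slot *open* if it carries no feature of length $B$, and let $I(t)$ indicate that slot $t$ is open. Let $F_i(t)$ be the fraction of group $i$ that transmits in slot $t$, and put

$$G_i(t)=\sum_{k=0}^{\tau_i-1}F_i(t-k).$$

Constraint (1) gives $\sum_iF_i(t)\le I(t)$. At least a fraction $(1-G_i(t))^+$ of group $i$ has error one in slot $t+1$. Hence

$$\sum_i\langle(1-G_i)^+\rangle\le\varepsilon_0+o(1). \tag{13}$$

Each feature of length $B$ gives at most $\tau_0$ error-free slots to one long source. Therefore $\tau_0\langle1-I\rangle\ge(1-\varepsilon_0)B-o(1)$. Since $\tau_0\le(1+\varepsilon_0)B/(1-\rho)$, we obtain

$$\langle I\rangle\le\rho+2\varepsilon_0+o(1). \tag{14}$$

Consider the nonnegative quantity

$$Z(t)=\Big(I(t)-\sum_iF_i(t)\Big)+\sum_i\frac{|G_i(t)-1|}{\tau_i}.$$

We have $\langle G_i\rangle=\tau_i\langle F_i\rangle+o(1)$ and $|G_i-1|=G_i-1+2(1-G_i)^+$. Thus (13) and (14) give $\langle Z\rangle\le4\varepsilon_0+o(1)$.

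Some interval $W$ of $H$ slots consequently satisfies $\sum_{t\in W}Z(t)\le5\varepsilon_0H$. With $\eta=5\varepsilon_0HP$, every $t\in W$ satisfies

$$I(t)-\sum_iF_i(t)\le\eta,\qquad|G_i(t)-1|\le\eta. \tag{15}$$

Since $F_i(t)-F_i(t-\tau_i)=G_i(t)-G_i(t-1)$, it follows that

$$|F_i(t)-F_i(t')|\le\gamma:=2\eta H=\frac1{16nA}\qquad\text{for }t,t'\in W,\ t\equiv t'\!\!\pmod{\tau_i}. \tag{16}$$

*Open slots are sparse.* Any $R$ consecutive slots of $W$ carry a total fraction of at most $1+\eta$ from each group. Each open slot carries a total fraction of at least $1-\eta$. These $R$ slots therefore contain at most $2n$ open slots. In particular, the first $P$ slots of $W$ contain at most $\kappa=4nA$ open slots.

*Each group keeps a residue class open.* By (15), one of the first $\tau_i$ slots of $W$, say $t_i$, has $F_i(t_i)\ge(1-\eta)/\kappa>\gamma$. By (16), $F_i$ is positive at every slot of $W$ congruent to $t_i$ modulo $\tau_i$. All these slots are open.

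*The group takes more than half of each such slot.* Consider the $R$ slots $t_i+k\tau_i$ with $0\le k<R$. They lie in $W$. For $j\ne i$, they are distinct modulo $\tau_j$, because the prime $q_j>R$ does not divide $\tau_i$.

If $F_j>\gamma$ at one of them, then by (16) the slot congruent to it modulo $\tau_j$ among the first $\tau_j$ slots of $W$ is open. This can happen at most $\kappa$ times for each $j$. Since $(n-1)\kappa<R$, one of the $R$ slots has $F_j\le\gamma$ for all $j\ne i$. At that slot, (15) gives $F_i\ge1-\eta-(n-1)\gamma$. By (16),

$$F_i(t)\ge1-\eta-n\gamma>\tfrac12\qquad\text{for all }t\in W\text{ with }t\equiv t_i\!\!\pmod{\tau_i}.$$

Two of these residue classes cannot meet in $W$, since $\sum_iF_i\le1$. As $H\ge\tau_i\tau_j$, they cannot meet anywhere. Hence (12) holds, and the input is packable.

### 4) Completion of the Proof

We have shown that packable inputs give $\bar p_{\rm opt}=0$, and all other inputs give $\bar p_{\rm opt}\ge\varepsilon_0B$.

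**Part (a).** Choose $B=((n+1)/\varepsilon_0)^{\lceil1/\epsilon\rceil}$, which is polynomial in the unary input size. Then $\varepsilon_0B>B^{1-\epsilon}$ and $M\le B^{1+\epsilon}$.

**Part (b).** The construction and its analysis did not use $\sum_i1/a_i=1$. Apply them to the fixed input $(2,3)$, which is not packable. This gives $M=3B$ and $\bar p_{\rm opt}\ge\varepsilon_0B$, where $\varepsilon_0$ is now an absolute constant.

In (3), give group $i$ the mode $(1,0,\tau_i)$ and give the long sources the mode $(B,0,\tau_0)$. All these modes have cost zero. The resulting rate vector is a mixture of $B$ items of length one with weight $\rho$, one item of length $B$ with weight $B/\tau_0\le1-\rho$, and the empty multiset. It lies in $\mathcal K_N$, so $\bar p_{\rm LP}=0$. ∎
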